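\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{definition}[theorem]{\bf Definition}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad \hfill$\Box$\vspace{2ex}}
\numberwithin{equation}{section}
\def \bN {\mathbb N}
\def \bZ {\mathbb Z}
\def \bR {\mathbb R}
\def \bC {\mathbb C}
\def \cE {{\cal E}}
\def \cM {{\cal M}}
\def \cT {{\cal T}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Universalities of Weighted Polynomial Kernels:\\ A M\"untz Theorem for Arbitrary Sets of Multi-indices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The features of a weighted polynomial kernel, such as the Gaussian kernel, are monomials multiplied by a weight. We ask which monomials can be discarded without destroying universality. In one variable this is answered for the weights $\exp(-|x|^a)$ by a classical theorem of Fuchs. We give, in every dimension and for an arbitrary set $S$ of multi-indices, a necessary and sufficient combinatorial condition for the functions $x^\alpha\exp(-\|x\|^a)$, $\alpha\in S$, to span a dense subspace of $C_0(\bR^d)$ for some $a$. This describes the exponent sets of all characteristic and all $C_0$-universal weighted polynomial kernels with a weight of finite order. We also characterize, with the sharp constant, the sets on which moments of a given growth can be freely prescribed. It follows that for $d\ge2$ a set of density one may fail for every such weight. For the Gaussian kernel with randomly retained features, the critical probability is $1/2$ in every dimension.
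\end{abstract}

\section{Introduction}

A kernel method predicts an unknown function by a linear combination of sections $K(x_j,\cdot)$ of a reproducing kernel. It compares two probability distributions by comparing the averages of these sections. Neither task can succeed for all targets unless the sections are sufficiently rich, and several notions of universality have been introduced to express this requirement \cite{Steinwart,MXZ,SFL,CKS}. We shall be concerned with two of them.

\begin{definition}
Let $K$ be a bounded reproducing kernel on $\bR^d$ whose sections belong to $C_0(\bR^d)$. It is {\it $C_0$-universal} if its sections span a dense subspace of $C_0(\bR^d)$. It is {\it characteristic} if a Borel probability measure $P$ is determined by the function $\int K(\cdot,y)dP(y)$.
\end{definition}

Put $\bZ_+:=\bN\cup\{0\}$. For a vector $z$ we write $|z|:=\sum_j|z_j|$, while $\|z\|$ is the Euclidean norm. A {\it weight} is a positive continuous function $\omega$ on $\bR^d$ with $\omega x^\alpha\in C_0(\bR^d)$ for all $\alpha\in\bZ_+^d$. The standard examples are the Freud weights
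$$
\omega_a(x):=\exp(-\|x\|^a),\ \ a>0.
$$
We say that $\omega$ has {\it finite order} if $\omega\ge c\,\omega_a$ for some $a,c>0$. A {\it weighted polynomial kernel} with exponent set $S\subseteq\bZ_+^d$ is a kernel
\begin{equation}\label{kernel}
K(x,y)=\sum_{\alpha\in S}c_\alpha\,\omega(x)x^\alpha\,\omega(y)y^\alpha,\qquad c_\alpha>0,\quad \sup_{x\in\bR^d}K(x,x)<+\infty.
\end{equation}
The Gaussian kernel $e^{-\|x-y\|^2}$ has this form with $\omega=\omega_2$, $S=\bZ_+^d$ and $c_\alpha=2^{|\alpha|}/\alpha!$. This expansion is also used in computation \cite{CKSr}. The universalities of (\ref{kernel}) depend only on $\omega$ and $S$, and the problem is to decide how large $S$ has to be.

Wang and Zhang \cite{WZ} studied this problem for $d=1$. Their result is that finitely many positive powers may be omitted, for a class of even weights. For Freud weights on a half-line a complete answer is contained in a theorem of Fuchs \cite{Fuchs}, which Malliavin \cite{Malliavin} extended to more general weights. In particular, a set $A\subseteq\bN$ of powers is complete on the half-line for some Freud weight exactly when
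\begin{equation}\label{logdensity}
\limsup_{R\to\infty}\frac1{\log R}\sum_{n\in A,\ n\le R}\frac1n>0.
\end{equation}
Much less is known for $d\ge2$. There are good sufficient conditions on the weight when all the monomials are present \cite{Petersen,deJeu}. Work on proper subsets of monomials has concentrated on compact domains \cite{KH,Hellerstein,Berndtsson,Bloom,Kroo}. For instance, lattice points of positive density in a cone give a complete system in $L^2([0,1]^d)$, by results of Korevaar and Hellerstein \cite{KH} and Berndtsson \cite{Berndtsson}. The difficulty is that zeros of analytic functions of several variables are not isolated, so that completeness depends on the position of the exponents as well as on their number. We are not aware of an earlier condition on the distribution of an arbitrary set of multi-indices that is necessary and sufficient for completeness, with or without a weight.

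The purpose of this paper is to give such a condition for weights of finite order. It is based on the following replacement for (\ref{logdensity}).

\begin{definition}\label{thick}
Let $\varepsilon>0$ and $r\ge2$. A nonempty finite set $E\subseteq\bN$ is {\it $\varepsilon$-dense} if
$$
\sum_{n\in E}\frac1n\ge\varepsilon\log(\max E).
$$
Let $\cT\subseteq\bN^m$ be nonempty and finite. The {\it children} of $(n_1,\dots,n_{j-1})$ are the $j$-th entries of those elements of $\cT$ that begin with $n_1,\dots,n_{j-1}$. We call $\cT$ an {\it $(\varepsilon,r)$-tree} if for all $(n_1,\dots,n_m)\in\cT$ and $1\le j\le m$, the children of $(n_1,\dots,n_{j-1})$ form an $\varepsilon$-dense set and $n_j\ge rn_{j-1}$, where $n_0:=1$.

A set $A\subseteq\bZ^m$ is {\it thick} if there are $\varepsilon>0$ and a basis $u_1,\dots,u_m$ of the group $\bZ^m$ such that for every $r\ge2$ some $(\varepsilon,r)$-tree $\cT$ satisfies
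$$
\{n_1u_1+\dots+n_mu_m:(n_1,\dots,n_m)\in\cT\}\subseteq A.
$$
\end{definition}

For subsets of $\bN$, thickness is the same as (\ref{logdensity}). Divide $S\setminus\{0\}$ into $3^d-1$ {\it pieces} according to whether each coordinate is zero, odd, or positive and even. If $J$ is the set of nonzero coordinates of a piece, we regard the piece as a subset of $\bN^J\subseteq\bZ^J$. Our main result, Theorem \ref{main}, states that {\it $S$ is the exponent set of a characteristic kernel (\ref{kernel}) with a weight of finite order if and only if all its pieces are thick}. For $C_0$-universality one adds the condition $0\in S$. No regularity of $S$ is assumed.

Section 2 reduces the problem to one about moments, and Section 3 proves that thickness is sufficient. Necessity is proved in Section 4. It rests on an interpolation theorem, which says that the only obstruction to prescribing moments is a concentration of exponents on lattice lines. Its sharp form, Theorem \ref{free}, is our second result; for interpolation by full moment sequences in one variable, see \cite{DJS}. Section 5 contains the main theorem, examples, and the exact threshold for random exponent sets. For an irregular set $S$, the main theorem decides whether some Freud weight works, but does not compute the least admissible $a$.

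The use of Blaschke products and residues is standard in M\"untz theory (see \cite{BE}), as is the passage from peak functions to interpolation by a Neumann series. The main new ingredient is the construction of the peak functions in Proposition \ref{interpolation}.

\section{Reduction of Universalities to Moments of Measures}

This section translates the two universalities into a uniqueness property on the open orthant. Denote by $\cM_a$ the space of signed Borel measures $\nu$ on $(0,\infty)^d$ with $\int e^{\|x\|^a}d|\nu|(x)<+\infty$. The dimension will be clear from the context.

\begin{definition}
A set $A\subseteq\bZ_+^d$ is {\it $a$-determining} if the only $\nu\in\cM_a$ with $\int x^\alpha d\nu=0$ for all $\alpha\in A$ is $\nu=0$.
\end{definition}

This property persists when $a$ increases.

By the Cauchy--Schwarz inequality, the series (\ref{kernel}) converges absolutely and boundedly, and it converges uniformly in $y$ for fixed $x$. Hence $K(x,\cdot)\in C_0(\bR^d)$, and every finite signed Borel measure $\mu$ satisfies
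$$
\iint K(x,y)d\mu(x)d\mu(y)=\sum_{\alpha\in S}c_\alpha\Bigl(\int\omega x^\alpha d\mu\Bigr)^2.
$$
Thus $\int K(\cdot,y)d\mu(y)=0$ if and only if
\begin{equation}\label{annihilate}
\int_{\bR^d}\omega(x)x^\alpha d\mu(x)=0\ \mbox{ for all }\alpha\in S.
\end{equation}
By the Hahn--Banach theorem and the Jordan decomposition (see \cite[Theorem 2.2]{WZ}), $K$ is $C_0$-universal exactly when (\ref{annihilate}) forces $\mu=0$. It is characteristic exactly when (\ref{annihilate}) and $\mu(\bR^d)=0$ force $\mu=0$.

\begin{proposition}\label{reduction}
Let $K$ be given by (\ref{kernel}) and let $a,c>0$.
\begin{description}
\item[(i)] If $\omega\ge c\,\omega_a$ and some piece of $S$ is not $a$-determining, then $K$ is not characteristic.
\item[(ii)] If $\omega=\omega_a$ and every piece of $S$ is $a$-determining, then $K$ is characteristic. It is then $C_0$-universal if and only if $0\in S$.
\end{description}
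\end{proposition}
\begin{proof}
(i) Let $\nu\in\cM_a$ be a nonzero measure on $(0,\infty)^J$ whose moments vanish on a piece $A\subseteq\bN^J$. Let $\Theta_j$ be the push-forward of measures under halving the $j$-th coordinate. It preserves $\cM_a$ and multiplies $\int x^zd\nu$ by $2^{-z_j}$. The function $y\mapsto\int x^{iy}d\nu$ is continuous and determines $\nu$, so $\Theta_j$ has no eigenvalues. Therefore $\nu_1:=\prod_{j\in J}(1-\Theta_j)\nu$ and $\nu_2:=\Theta_k\nu_1$, for a fixed $k\in J$, are linearly independent. Their moments vanish on $A$ and at every $\alpha\in\bZ_+^J$ that has a zero coordinate.

Extend $\nu_1,\nu_2$ to the subspace $\bR^J$ of $\bR^d$ as even or odd measures in each variable, according to the parities of $A$, and divide them by $\omega$. We obtain two linearly independent finite measures satisfying (\ref{annihilate}). A nonzero combination of them has total mass zero.

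(ii) Let $\mu$ satisfy (\ref{annihilate}), and let $X_J$ be the set of points whose nonzero coordinates are exactly those in $J$. Suppose that $\mu|_{X_J}\ne0$ for some nonempty $J$, and take $J$ maximal. For $e\in\{0,1\}^J$ let $\nu_e\in\cM_a$ be the image of $\prod_{j\in J}(\sgn x_j)^{e_j}\,\omega\,\mu|_{X_J}$ under $x\mapsto(|x_j|)_{j\in J}$. By the maximality of $J$, the moments of $\nu_e$ vanish on the piece in $\bN^J$ with parities $e$. So $\nu_e=0$ for all $e$. As the characters of $\{-1,1\}^J$ form a basis, $\mu|_{X_J}=0$, a contradiction. Hence $\mu$ is a multiple of the unit mass at the origin. The unit mass has nonzero total mass, and it satisfies (\ref{annihilate}) if and only if $0\notin S$.
\end{proof}

\section{Thick Sets of Exponents}

We prove here that thick sets are determining. A tree is finite, so the vanishing of the moments at the children of a node only makes the moment at that node small. We therefore need an estimate that propagates smallness along a line.

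\begin{lemma}\label{propagation}
Let $\int e^{\|x\|^a}d|\nu|\le1$ and $M(\alpha):=\int x^\alpha d\nu$, where $\nu$ is a measure on $(0,\infty)^d$. Let $\beta,v\in\bZ_+^d$, $v\ne0$ and $\rho\in\bN$. Let $E$ be a nonempty finite set of integers larger than $\rho$, and put $\sigma:=\sum_{n\in E}1/n$. If $N$ exceeds a constant depending only on $a$, and $|\beta+nv|\le N$ for all $n\in E$, then
$$
|M(\beta+\rho v)|\le e^{-2\rho\sigma}(N\log^2N)^{|\beta+\rho v|/a}\Bigl(2+\sum_{n\in E}e^{(8+4\sigma)n}|M(\beta+nv)|\Bigr).
$$
\end{lemma}
\begin{proof}
Put $T:=(N\log^2N)^{1/a}$ and
$$
f(w):=\int_{\|x\|\le T}(x/T)^{\beta+wv}d\nu(x),\qquad B(w):=\prod_{n\in E}\frac{n-w}{n+w}.
$$
The function $f$ is holomorphic for $\re w>0$, and is continuous with $|f|\le1$ for $\re w\ge0$. Integrating $2\rho f(w)/((w^2-\rho^2)B(w))$ along the imaginary axis, we get from the residue theorem
$$
\Bigl|\frac{f(\rho)}{B(\rho)}+\sum_{n\in E}\frac{2\rho f(n)}{(n^2-\rho^2)B'(n)}\Bigr|\le\frac1{2\pi}\int_\bR\frac{2\rho\,dy}{y^2+\rho^2}=1.
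$$
Here $|B(\rho)|\le e^{-2\rho\sigma}$, and
$$
\frac{2\rho}{(n^2-\rho^2)|B'(n)|}\le4n\prod_{k\in E\setminus\{n\}}\frac{k+n}{|k-n|}\le e^{(8+4\sigma)n}.
$$
Indeed, the factors with $k\le2n$ contribute at most $((3n)^n/n!)^2\le e^{6n}$, and each remaining factor is at most $1+4n/k$. Consequently,
\begin{equation}\label{residue}
|f(\rho)|\le e^{-2\rho\sigma}\Bigl(1+\sum_{n\in E}e^{(8+4\sigma)n}|f(n)|\Bigr).
\end{equation}
For large $N$ the function $t^Ne^{-t^a}$ decreases on $[T,\infty)$. Hence
$$
\bigl|f(n)-T^{-|\beta+nv|}M(\beta+nv)\bigr|\le\sup_{t\ge T}(t/T)^Ne^{-t^a}=e^{-N\log^2N},\ \ n\in E\cup\{\rho\}.
$$
We insert this in (\ref{residue}) and use $T\ge1$. Since $\rho<n\le N$ for $n\in E$ and $\sigma\le\log N$, the errors add at most
$$
\bigl(e^{2N\log N}+Ne^{(8+4\log N)N}\bigr)e^{-N\log^2N}\le1
$$
to the expression in parentheses.
\end{proof}

Next we move the basis of Definition \ref{thick} into the orthant. Inequalities between vectors are understood coordinatewise.

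\begin{lemma}\label{basis}
Let $A\subseteq\bZ_+^d$ be thick. There are $\varepsilon\in(0,1)$ and a basis $u_1\ge u_2\ge\dots\ge u_d\ge0$ of $\bZ^d$ with the following property. For all $\gamma\in\bZ^d$ and $r\ge2$, some $(\varepsilon,r)$-tree $\cT$ satisfies $\gamma+\sum_jn_ju_j\in A$ for all $(n_1,\dots,n_d)\in\cT$.
\end{lemma}
\begin{proof}
Let $A$ satisfy Definition \ref{thick} with the basis $w_1,\dots,w_d$ and the constant $2\varepsilon<1$. Fix a coordinate $i$, and let $j$ be the largest index with $(w_j)_i\ne0$. On a $(2\varepsilon,r)$-tree, the $i$-th coordinate of $\sum_kn_kw_k$ is $n_j((w_j)_i+O(1/r))$. As $A\subseteq\bZ_+^d$, it follows that $(w_j)_i>0$.

Take an integer $L>\max_j|w_j|$ and put $u_d:=w_d$, $u_j:=w_j+Lu_{j+1}$. By descending induction, $(u_j)_i\ge1$ unless $(w_k)_i=0$ for all $k\ge j$, and $u_j\ge u_{j+1}\ge0$. If $\gamma=\sum_jt_ju_j$, then $\sum_jn_jw_j=\gamma+\sum_jn_j'u_j$ with
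$$
n_1'=n_1-t_1,\qquad n_j'=n_j-Ln_{j-1}-t_j,\ \ j\ge2.
$$
This triangular substitution translates each set of children, and $n_j'=n_j(1+O(1/r))$. For $r$ sufficiently large in terms of $L$ and $\gamma$, it thus maps a $(2\varepsilon,r)$-tree onto an $(\varepsilon,r/2)$-tree.
\end{proof}

\begin{theorem}\label{sufficiency}
A thick set $A\subseteq\bZ_+^d$ is $a$-determining for all sufficiently large $a$.
\end{theorem}
\begin{proof}
Take $\varepsilon$ and $u_1,\dots,u_d$ from Lemma \ref{basis}. Put
$$
U:=2|u_1|,\qquad\kappa_j:=(\varepsilon/40)^{d-j}\ \ (0\le j\le d),\qquad a:=4U/\kappa_0.
$$
We show that $A$ is $2a$-determining. Let the moments of $\nu\in\cM_{2a}$ vanish on $A$, and fix $\beta\in\bZ_+^d$. For a suitable $c>0$, Lemma \ref{propagation} applies to the measure $cx^\beta\nu$. Write $M(\alpha):=c\int x^{\alpha+\beta}d\nu$.

Let $r$ be large, and let $\cT$ be the tree given by Lemma \ref{basis} for $\gamma=\beta+u_1$. To an initial segment $(n_1,\dots,n_j)$ of an element of $\cT$, $0\le j\le d$, attach the point
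$$
P_j:=u_1+n_1u_1+\dots+n_ju_j.
$$
Recalling that $n_0=1$, we have $|P_j|\le Un_j$, and $P_j\ge n_ju_{j+1}$ if $j<d$. We prove by descending induction on $j$ that
\begin{equation}\label{small}
|M(P_j)|\le n_j^{-\kappa_jn_j}.
\end{equation}
For $j=d$ the left side is zero. Let $j<d$, write $\rho:=n_j$ and $\kappa:=\kappa_j$, and let $R\ge r\rho$ be the largest child of $(n_1,\dots,n_j)$. The children $n\ge R^{\varepsilon/2}$ satisfy
$$
\sum\frac1{n+\rho}\ge\frac12\sum\frac1n\ge\frac\varepsilon4\log R-\frac12\ge\kappa\log R.
$$
So we can select a set $E'$ of them for which $\sigma:=\sum_{n\in E'}1/(n+\rho)$ lies between $\kappa\log R$ and $\kappa\log R+1$. For $n\in E'$ the induction hypothesis gives $|M(P_j+nu_{j+1})|\le R^{-20\kappa n}$. Hence, as $r$ is large,
$$
e^{(8+4\sigma)(n+\rho)}|M(P_j+nu_{j+1})|\le\bigl(e^{24}R^{-12\kappa}\bigr)^n\le2^{-n}.
$$
Apply Lemma \ref{propagation} with the base point $P_j-\rho u_{j+1}$, the direction $u_{j+1}$, the set $E=\rho+E'$ and $N=UR$. Since $N\log^2N\le R^2$ and $2U/a\le\kappa/2$, we obtain
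\begin{equation}\label{smaller}
|M(P_j)|\le3R^{-2\kappa\rho}R^{2U\rho/a}\le R^{-\kappa\rho}.
\end{equation}
This proves (\ref{small}).

For $j=0$, inequality (\ref{smaller}) gives $|M(u_1)|\le r^{-\kappa_0}$. Letting $r\to\infty$, we find that $\int x^{\beta+u_1}d\nu=0$. As $\beta$ was arbitrary and $a>1$, the Fourier transform of $x^{u_1}\nu$ is an entire function with zero Taylor series. Therefore $\nu=0$.
\end{proof}

\section{Sparse Sets of Exponents}

We turn to the construction of measures with given moments. It is convenient to construct their Mellin transforms. For $b>0$, let $\cE_m(b)$ be the space of entire functions $F$ on $\bC^m$ such that, for some constant $C_F$,
$$
\log|F(x+iy)|\le b|x|\log(1+|x|)+C_F(1+|x|),\ \ x,y\in\bR^m.
$$
It contains the polynomials in $e^{z_1},\dots,e^{z_m}$, and $\cE_m(b)\cE_m(b')\subseteq\cE_m(b+b')$.

\begin{lemma}\label{mellin}
Let $F\in\cE_d(b)$ and $0<a<1/b$. There is a complex measure $\nu$ with real and imaginary parts in $\cM_a$, and with a density bounded by a multiple of $\omega_a$, such that
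$$
\int x^zd\nu(x)=\widetilde F(z):=F(z)\prod_{j=1}^d\Bigl(\frac{\sinh z_j}{z_j}\Bigr)^2,\ \ z\in\bC^d.
$$
In particular, if $F\not\equiv0$ vanishes on $A\subseteq\bZ_+^d$, then $A$ is not $a$-determining.
\end{lemma}
\begin{proof}
The product is $O(e^{2|x|}\prod_j(1+y_j^2)^{-1})$ at $z=x+iy$. By Cauchy's theorem,
$$
f(t):=(2\pi)^{-d}\int_{\bR^d}\widetilde F(x+iy)e^{-t\cdot(x+iy)}dy,\ \ t\in\bR^d,
$$
does not depend on $x\in\bR^d$. Fix $b<b'<1/a$. Given $t$, let $T:=\max_j|t_j|$, and choose $x$ on a coordinate axis with $|x|=e^{T/b'}$ and $t\cdot x=T|x|$. This gives $|f(t)|\le C\exp(-e^{T/b'})$. By Fourier inversion, $\widetilde F(z)=\int e^{t\cdot z}f(t)dt$. Let $\nu$ be the image of $f(t)dt$ under $t\mapsto(e^{t_1},\dots,e^{t_d})$. Its density at the image of $t$ is at most $e^{dT}|f(t)|$ in modulus, and $\|(e^{t_1},\dots,e^{t_d})\|^a\le d^{a/2}e^{aT}$. Since $a<1/b'$, the assertions follow.
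\end{proof}

Our building blocks are the following functions of one variable. We write $u^-:=\max(-u,0)$.

\begin{lemma}\label{block}
For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $R\in\bN$, let $n_0$ be an integer with $|n_0|\le R$, let $E\subseteq\bZ\setminus\{n_0\}$ be finite, and put $s:=\sum_{n\in E,\,|n|>2R}1/|n|$. Then there is an entire function $g$ that vanishes on $E$, has $g(n_0)=1$, and satisfies, with $u:=\re w$,
\begin{equation}\label{block1}
\log|g(w)|\le C(R+|u|)+Cs(|u|+|n_0|).
\end{equation}
If $n_0\ge0$ and $E\subseteq\bZ_+$, then also
\begin{equation}\label{block2}
\log|g(w)|\le C(R+|u|)+Csu^-+(2+\gamma)sn_0.
\end{equation}
\end{lemma}
\begin{proof}
Choose $q\in(0,1)$ so small that $q\log^2q\le\gamma^2(1-q)^2/3$, and consider the entire function
$$
\varphi(w):=\frac{1-w}{1+w}\cdot\frac{1-q^{1+w}}{1-q}\cdot\frac{1-e^{-2\gamma w}}{2\gamma w}.
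$$
It has $\varphi(0)=1$ and $\varphi(1)=0$. The elementary inequality $(1+t^2/3)\sin^2t\le t^2$ shows that
$$
|\varphi(iy)|^2\le\Bigl(1+\frac{qy^2\log^2q}{(1-q)^2}\Bigr)\frac{\sin^2\gamma y}{\gamma^2y^2}\le1,\ \ y\in\bR.
$$
Moreover, $\varphi$ is bounded in the right half-plane, and $\varphi(w)e^{(2\gamma-\log q)w}$ is bounded in the left one. By the Phragm\'en--Lindel\"of principle, $\log|\varphi(w)|\le Cu^-$. Finally, $\varphi$ is positive on $[-\frac12,\frac12]$ and $\varphi'(0)\ge-2-\gamma$. Thus
$$
-\log\varphi(t)\le C|t|\ \ \mbox{for }|t|\le\tfrac12,\qquad-\log\varphi(t)\le(2+\gamma)t+Ct^2\ \ \mbox{for }0\le t\le\tfrac12.
$$
Now put
$$
g(w):=\prod_{n\in E,\ |n|\le2R}\frac{\sinh((w-n)/R)}{\sinh((n_0-n)/R)}\prod_{n\in E,\ |n|>2R}\frac{\varphi(w/n)}{\varphi(n_0/n)}.
$$
The first product has at most $4R$ factors, of moduli at most $e^{2+|u|/R}R/|n-n_0|$. So it is bounded by $e^{8R+4|u|}(R^R/R!)^2\le e^{10R+4|u|}$. For the second product we use the estimates for $\varphi$ together with $\sum_{n>2R}n_0^2/n^2\le R$.
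\end{proof}

For $A\subseteq\bZ_+^m$, nonzero $\alpha,v\in\bZ_+^m$ and $\eta>0$, we measure the part of $A$ that lies ahead of $\alpha$ in the direction $v$ by
$$
\Lambda_A(\alpha,v,\eta):=\sum\Bigl\{\frac1{|\beta|}:\ \beta\in A\cap(\alpha+\bN v),\ |\beta|\le|\alpha|^{1+\eta}\Bigr\}.
$$
The next proposition is the central step of the paper. It shows that control of these sums in finitely many directions suffices for interpolation. The idea is to separate $\alpha$ from all nearby lattice points off one line through $\alpha$, by using integer linear forms that nearly vanish at $\alpha$. This costs little growth in the direction of $\alpha$. The cost in other directions is paid for by the curvature of the Euclidean sphere.

\begin{proposition}\label{interpolation}
Let $m\in\bN$ and $0<2D<\tau<b$. There exist $\eta\in(0,1)$ and a finite set $V\subseteq\bZ_+^m$ of primitive vectors with the following property. Suppose that $A\subseteq\bZ_+^m$ satisfies
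\begin{equation}\label{sparse}
\Lambda_A(\alpha,v,\eta)\le D\eta\log|\alpha|
\end{equation}
for all $v\in V$ and all but finitely many $\alpha\in A$. Then for all data $\xi_\alpha=O(|\alpha|^{\tau|\alpha|})$, $\alpha\in A$, there is $F\in\cE_m(b)$ with $F(\alpha)=\xi_\alpha$ on $A$. Moreover, some nonzero function in $\cE_m(b)$ vanishes on $A$.
\end{proposition}
\begin{proof}
We first fix the constants. Put $\delta:=(b-\tau)/2$. Choose $\gamma\in(0,1)$ with $(2+\gamma)D<\tau$, and let $C$ be the constant of Lemma \ref{block}. Choose a large integer $Q\ge2$, and then a small $\eta\in(0,1)$, such that with $\lambda:=(2+\gamma)D+2Cm/Q$,
\begin{equation}\label{constants}
\tau':=\lambda+\frac{2Cm^2}Q+\frac{2C^2m^4Q^2\eta}\delta<\tau,\qquad\eta(\lambda+CD+2CmQ)\le\delta.
\end{equation}
Consider the systems of linear forms
\begin{equation}\label{forms}
k_0(z):=z_1+\dots+z_m,\qquad k_j(z):=q_jz_j-p_jk_0(z),\ \ 1\le j<m,
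\end{equation}
with integers $1\le q_j\le Q$ and $0\le p_j\le q_j$. Each system is linearly independent, and $|k_j(z)|\le Q|z|$. The common kernel of $k_1,\dots,k_{m-1}$ in $\bZ^m$ is $\bZ v$ for a unique primitive $v$ with $k_0(v)>0$. Let $V$ consist of those of these finitely many vectors that lie in $\bZ_+^m$.

Let $\alpha\in A$ with $R:=|\alpha|$ large, and put $L:=\log R$. We construct a peak function for $\alpha$. By Dirichlet's approximation theorem, applied to each number $\alpha_j/R$, there is a system (\ref{forms}) with
$$
|k_j(\alpha)|\le R/Q,\ \ 1\le j<m.
$$
Let $v$ be its vector. For $0\le j<m$, let $g_j$ be the function of Lemma \ref{block} for $n_0=k_j(\alpha)$ and the set $E_j$, where
\begin{align*}
E_0&:=\{|\beta|:\ \beta\in A\cap(\alpha+\bZ v),\ \beta\ne\alpha,\ |\beta|\le R^{1+\eta}\},\\
E_j&:=\{n\in\bZ:\ n\ne k_j(\alpha),\ |n|\le QR^{1+\eta}\},\ \ 1\le j<m.
\end{align*}
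The corresponding sums satisfy $s_j\le2\eta L+2\log Q$ for $j\ge1$, and $s_0\le D\eta L$. The latter bound follows from (\ref{sparse}) if $v\in V$. Otherwise $v$ has a negative coordinate, the half-line $\alpha+\bN v$ has at most $R$ points in $\bZ_+^m$, and $s_0\le1$.

The function $G(z):=\prod_{j=0}^{m-1}g_j(k_j(z))$ equals $1$ at $\alpha$. It vanishes at every other $\beta\in A$ with $|\beta|\le R^{1+\eta}$, because either $k_j(\beta)\in E_j$ for some $j\ge1$, or $\beta\in\alpha+\bZ v$ and $k_0(\beta)\in E_0$. Put
$$
\Phi(x):=CD\,k_0(x)^-+2C\sum_{j=1}^{m-1}|k_j(x)|.
$$
We use (\ref{block2}) for $g_0$ and (\ref{block1}) for the other factors. With a constant $C_1$ independent of $\alpha$, we get for large $R$
\begin{align*}
\log|G(x+iy)|&\le C_1(R+|x|)+\eta L\bigl((\lambda-2C/Q)R+\Phi(x)\bigr)\\
&\le-R+C_1|x|+\eta L\bigl(\lambda R+\Phi(x)\bigr).
\end{align*}
Let $\theta:=\alpha/\|\alpha\|$ and define
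$$
F_\alpha(z):=G(z)\exp\Bigl(L\bigl(\tau k_0(z)+\delta\,\theta\cdot z\bigr)+\lambda\eta L\bigl(k_0(z)-R\bigr)\Bigr).
$$
Then
\begin{equation}\label{peak}
\log|F_\alpha(x+iy)|\le-R+C_1|x|+L\bigl(\tau|x|+\delta\,\theta\cdot x\bigr)+\eta L\bigl(\lambda|x|+\Phi(x)\bigr).
\end{equation}
In particular, by the second inequality in (\ref{constants}),
\begin{equation}\label{global}
|F_\alpha(x+iy)|\le e^{-|\alpha|+C_1|x|}\,|\alpha|^{b|x|}.
\end{equation}

Write $\psi(\beta):=\tau|\beta|+\delta\|\beta\|$ and $W(\beta):=|\beta|^{\psi(\beta)}$. We claim that
\begin{equation}\label{dominance}
F_\alpha(\alpha)=W(\alpha),\qquad|F_\alpha(\beta)|\le e^{-|\alpha|}W(\beta)\ \ \mbox{for }\beta\in A\setminus\{\alpha\}.
\end{equation}
Only the case $|\beta|>R^{1+\eta}$ needs proof. Let $\vartheta$ be the Euclidean distance from $\beta/\|\beta\|$ to $\theta$. Then $\theta\cdot\beta=\|\beta\|(1-\vartheta^2/2)$. For $j\ge1$ we have $|k_j(\theta)|\le m/Q$, and so $|k_j(\beta)|\le\|\beta\|(m/Q+mQ\vartheta)$. Since $k_0(\beta)^-=0$, it follows that
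$$
\eta\Phi(\beta)\le\|\beta\|\Bigl(\frac{2Cm^2\eta}Q+2Cm^2Q\eta\vartheta\Bigr)\le\|\beta\|\Bigl(\frac{2Cm^2\eta}Q+\frac{2C^2m^4Q^2\eta^2}\delta+\frac{\delta\vartheta^2}2\Bigr).
$$
When this is inserted in (\ref{peak}), the terms with $\vartheta^2$ cancel. As $C_1+\eta L\tau'\le\eta L\tau$ for large $R$, we obtain
$$
\log|F_\alpha(\beta)|\le-R+L\psi(\beta)+(C_1+\eta L\tau')|\beta|\le-R+(1+\eta)L\psi(\beta)\le-R+\log W(\beta).
$$
This proves (\ref{dominance}).

Choose $R_0$ so large that the above holds on $A':=\{\alpha\in A:|\alpha|\ge R_0\}$ and that $\sum_{\alpha\in A'}e^{-|\alpha|}\le1/2$. After subtracting the values of a polynomial in $e^{z_1},\dots,e^{z_m}$, we may assume that the data vanish on the finite set $A\setminus A'$. The functions $F_\alpha$, $\alpha\in A'$, vanish there as well. By (\ref{dominance}), the matrix $[F_\alpha(\beta)/W(\beta)]_{\beta,\alpha\in A'}$ is within distance $1/2$ of the identity as an operator on $\ell^\infty(A')$, and so it is invertible. Since $\xi_\beta/W(\beta)$ is bounded, there are bounded coefficients $t_\alpha$ such that $F:=\sum_{\alpha\in A'}t_\alpha F_\alpha$ takes the required values. By (\ref{global}), this series converges locally uniformly and
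$$
|F(x+iy)|\le C_2e^{C_1|x|}\sup_{R>0}e^{-R/2}R^{b|x|}\le C_2e^{C_1|x|}(2b|x|)^{b|x|}.
$$
Thus $F\in\cE_m(b)$.

For the last assertion we may assume that $A$ contains a point $\alpha$. Interpolate the value $1$ at $\alpha$ and $0$ on the rest of $A$, and multiply the result by $e^{z_1}-e^{\alpha_1}$.
\end{proof}

A set that is not thick may still violate (\ref{sparse}), since it may contain whole half-lines. The offending lines can be parametrized by sets of lower dimension that are not thick, and this allows an induction.

\begin{theorem}\label{necessity}
If $A\subseteq\bZ^m$ is not thick, then for every $b>0$ some nonzero function in $\cE_m(b)$ vanishes on $A$. Consequently, a subset of $\bZ_+^d$ that is not thick is not $a$-determining for any $a>0$.
\end{theorem}
\begin{proof}
The second statement follows from the first and Lemma \ref{mellin}. We prove the first by induction on $m$. Subsets of $A$ are not thick, and thickness is invariant under changes of sign of the coordinates. We may therefore split $A$ among the $2^m$ orthants, treat each part with $2^{-m}b$ in place of $b$, and multiply the resulting functions. So assume that $A\subseteq\bZ_+^m$.

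Let $\eta$ and $V$ be given by Proposition \ref{interpolation} for $D=b/8$, $\tau=b/3$, and $b/2$ in place of $b$. Fix a large $R_1$. For $v\in V$, let $A_v$ be the set of $\alpha\in A$ with $|\alpha|\ge R_1$ for which (\ref{sparse}) fails. The set $A\setminus\bigcup_{v\in V}A_v$ satisfies the hypothesis of the proposition, so a nonzero function in $\cE_m(b/2)$ vanishes on it. As $V$ is finite, it remains to find, for each $v\in V$ and each $b'>0$, a nonzero function in $\cE_m(b')$ that vanishes on $A_v$.

Complete $v$ to a basis $w_1,\dots,w_{m-1},v$ of $\bZ^m$. Denote the coordinates of $z$ in this basis by $(\pi(z),n(z))$, where $n(z)$ is the coefficient of $v$. Put $\varepsilon:=D\eta/2$. Let $\alpha\in A_v$ and $R:=|\alpha|$, so that $\Lambda_A(\alpha,v,\eta)>2\varepsilon\log R$. The points $\beta=\alpha+kv$ with $k\le R^{1+\varepsilon}$ contribute at most
$$
\sum_{1\le k\le R^{1+\varepsilon}}\frac1{R+k}\le\varepsilon\log R+1
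$$
to this sum. Its other points have $R^{1+\varepsilon}<k\le|\beta|\le R^2$. Since $n(\alpha)=O(R)$, they satisfy $k/2\le n(\beta)\le2k$ if $R_1$ is large. The set $E_\alpha$ of their coordinates $n(\beta)$ therefore satisfies
$$
E_\alpha\subseteq\bigl[\tfrac12R^{1+\varepsilon},\,2R^2\bigr],\qquad\sum_{n\in E_\alpha}\frac1n\ge\frac{\varepsilon\log R-1}2.
$$
In particular, $E_\alpha$ is $(\varepsilon/5)$-dense if $R_1$ is large. By construction, the points with coordinates $(\pi(\alpha),n)$, $n\in E_\alpha$, belong to $A$.

If $m=1$, then $A_v$ is finite, for otherwise the sets $E_\alpha$ would show that $A$ is thick. A nonzero polynomial in $e^z$ then vanishes on $A_v$.

Let $m\ge2$. We claim that $\pi(A_v)\subseteq\bZ^{m-1}$ is not thick. Suppose that it is, with a basis $u_1,\dots,u_{m-1}$ and a constant $\varepsilon'$. For each element $(n_1,\dots,n_{m-1})$ of a corresponding $(\varepsilon',r)$-tree, choose $\alpha\in A_v$ with $\pi(\alpha)=\sum_jn_ju_j$, and give this element the set of children $E_\alpha$. We have $r\le n_{m-1}\le C'|\alpha|$ with $C'$ depending only on the bases. Hence
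$$
\frac{\min E_\alpha}{n_{m-1}}\ge\frac{|\alpha|^\varepsilon}{2C'}\ge\frac{(r/C')^\varepsilon}{2C'}.
$$
We obtain a $(\min(\varepsilon',\varepsilon/5),r')$-tree in $\bN^m$, where $r'\to\infty$ as $r\to\infty$. So $A$ is thick with respect to the basis formed by the vectors with coordinates $(u_j,0)$, followed by $v$. This contradiction proves the claim.

By the induction hypothesis, for every $b''>0$ a nonzero $G\in\cE_{m-1}(b'')$ vanishes on $\pi(A_v)$. The map $\pi$ is linear, real and surjective. Thus $G\circ\pi$ is nonzero, vanishes on $A_v$, and belongs to $\cE_m(b')$ when $b''$ is small.
\end{proof}

We close the section by showing that the constant in Proposition \ref{interpolation} is exact for every set of exponents. Define the {\it line density} of an infinite set $A\subseteq\bZ_+^d$ by
$$
\Delta(A):=\sup_{v\in\bZ_+^d\setminus\{0\}}\ \sup_{\eta>0}\ \limsup_{\alpha\in A,\ |\alpha|\to\infty}\frac{\Lambda_A(\alpha,v,\eta)}{\eta\log|\alpha|},
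$$
and put $\Delta(A):=0$ if $A$ is finite.

\begin{theorem}\label{free}
Let $A\subseteq\bZ_+^d$ and $b>0$. The following statements are equivalent.
\begin{description}
\item[(i)] For all $0<a<1/b$ and all real data with $|\xi_\alpha|\le|\alpha|^{b|\alpha|}$, $\alpha\in A$, there is $\nu\in\cM_a$ such that $\int x^\alpha d\nu=\xi_\alpha$ for all $\alpha\in A$.
\item[(ii)] $2\Delta(A)\le b$.
\end{description}
Moreover, $A$ is not $a$-determining if $2a\Delta(A)<1$.
\end{theorem}
\begin{proof}
Assume (ii) and let $a<1/b$. Choose $b<2D<\tau<b'<1/a$. As $D>\Delta(A)$, Proposition \ref{interpolation} applies to $A$ with $b'$ in place of $b$. We interpolate the data $\xi_\alpha\prod_j(\alpha_j/\sinh\alpha_j)^2$ and take the real part of the measure given by Lemma \ref{mellin}. This proves (i). The last assertion of the theorem follows in the same way from the last assertions of the proposition and the lemma.

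Suppose now that $2\Delta(A)>b$. Then there are $D>b/2$, $v$, $\eta$, and a sequence of points $\alpha\in A$ with $R=|\alpha|\to\infty$ and $\Lambda_A(\alpha,v,\eta)\ge D\eta\log R$. We may assume that the intervals $[R,R^{1+\eta}]$ are disjoint. Fix $a<1/b$ so close to $1/b$ that $(1+\eta)/a-2D\eta<b$.

For each $\alpha$ in the sequence, consider the integers $n\ge R\log R$ with $\alpha+nv\in A$ and $|\alpha+nv|\le R^{1+\eta}$. Let $\rho$ be the least of them, let $E$ be the set of the others, and put $\alpha':=\alpha+\rho v$. The integers $n<R\log R$ contribute $O(\log\log R)$ to $\Lambda_A(\alpha,v,\eta)$. Hence
$$
\sum_{n\in E}\frac1n\ge|v|\bigl(D\eta-o(1)\bigr)\log R,\qquad\rho|v|=(1-o(1))|\alpha'|.
$$
Prescribe the value $|\alpha'|^{b|\alpha'|}$ at each point $\alpha'$, and $0$ on the rest of $A$. If these were moments of a measure in $\cM_a$, then Lemma \ref{propagation}, applied to a multiple of this measure with $N=R^{1+\eta}$, would give
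$$
b|\alpha'|\log R\le b|\alpha'|\log|\alpha'|\le\Bigl(\frac{1+\eta}a-2D\eta+o(1)\Bigr)|\alpha'|\log R.
$$
This contradicts the choice of $a$, so (i) fails.
\end{proof}

\section{Weighted Polynomial Kernels}

We can now characterize the exponent sets of universal kernels of the form (\ref{kernel}).

\begin{theorem}\label{main}
Let $d\ge1$ and let $S\subseteq\bZ_+^d$ be arbitrary. The following statements are equivalent.
\begin{description}
\item[(i)] Some kernel (\ref{kernel}) with exponent set $S$ and a weight of finite order is characteristic.
\item[(ii)] For all sufficiently large $a$, every kernel (\ref{kernel}) with exponent set $S$ and weight $\omega_a$ is characteristic.
\item[(iii)] Each of the $3^d-1$ pieces of $S$ is thick.
\end{description}
The same equivalence holds for $C_0$-universal kernels when the condition $0\in S$ is added to (iii). In other words, the functions $x^\alpha e^{-\|x\|^a}$, $\alpha\in S$, span a dense subspace of $C_0(\bR^d)$ for some $a>0$ if and only if $0\in S$ and all the pieces of $S$ are thick.
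\end{theorem}
\begin{proof}
Statement (i) implies (iii) by Proposition \ref{reduction}(i) and Theorem \ref{necessity}. Statement (iii) implies (ii) by Theorem \ref{sufficiency} and Proposition \ref{reduction}(ii). Statement (ii) implies (i), because sufficiently small coefficients $c_\alpha$ always give a bounded kernel.

A $C_0$-universal kernel is characteristic, and it has $0\in S$, since otherwise all its sections vanish at the origin. So the second equivalence follows from the first and Proposition \ref{reduction}(ii). The last statement follows from (\ref{annihilate}) and the Hahn--Banach theorem.
\end{proof}

Two examples show that thickness cannot be replaced by a more familiar condition. The set
$$
\{(k,n)\in\bN^2:\ k^2\le n\le k^3\}
$$
is thick with respect to the standard basis, and hence $a$-determining for large $a$. It has density zero, and it meets every line in a finite set. So the one-dimensional uniqueness theorem applies on no line.

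In the opposite direction, positive density does not suffice, in contrast with the results of \cite{KH,Berndtsson} for the cube. Densities in $\bZ_+^d$ are taken with respect to the sets $\{|\alpha|\le R\}$.

\begin{proposition}
For every $d\ge2$ there is a set $S\subseteq\bZ_+^d$ of density one, containing all multi-indices with a zero coordinate, such that no kernel (\ref{kernel}) with exponent set $S$ and a weight of finite order is characteristic.
\end{proposition}
\begin{proof}
Enumerate the nonzero vectors of $\bZ_+^d$ as $v_1,v_2,\dots$ and put
$$
Z_k:=\{\beta\in\bZ_+^d:\ |\beta|\ge r_k,\ \dist(\beta,\bR v_k)\le|\beta|/\log|\beta|\}.
$$
As $d\ge2$, each $Z_k$ has density zero. Choose $r_k\ge3$ so large that for every $R$, the set $Z_k$ has at most $2^{-k}R^d$ points with $|\beta|\le R$. Then $A:=\bN^d\setminus\bigcup_kZ_k$ has density one.

Let $R=|\alpha|\ge r_k$ and $\beta\in A\cap(\alpha+\bN v_k)$. Then $|\beta|/\log|\beta|<\dist(\beta,\bR v_k)\le R$, so that $|\beta|=O(R\log R)$. Hence $\Lambda_A(\alpha,v_k,\eta)=O(\log\log R)$ and $\Delta(A)=0$. By Theorem \ref{free}, no subset of $A$ is $a$-determining for any $a$. Apply Proposition \ref{reduction}(i) to $S:=A\cup(\bZ_+^d\setminus\bN^d)$.
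\end{proof}

Finally, we fix the weight and choose the exponents at random. The bound from Theorem \ref{free} turns out to be exact. To include the critical case we use the theorem of Fuchs.

\begin{lemma}\label{fuchs}{\rm\cite{Fuchs}}
Let $0<\lambda_1<\lambda_2<\cdots$ with $\inf_n(\lambda_{n+1}-\lambda_n)>0$. The functions $t^{\lambda_n}e^{-t}$ are complete in $L^2(0,\infty)$ if and only if
$$
\int_1^\infty\exp\Bigl(2\sum_{\lambda_n<r}\frac1{\lambda_n}\Bigr)\frac{dr}{r^2}=+\infty.
$$
\end{lemma}

In the next theorem all multi-indices with a zero coordinate are retained. Otherwise a failure of universality could be read off from a coordinate axis.

\begin{theorem}\label{random}
Let $d\ge1$, $a>0$ and $0<p\le1$. Let $S$ contain $\bZ_+^d\setminus\bN^d$, and let it contain each $\alpha\in\bN^d$ independently with probability $p$. Then almost surely the following holds for every kernel (\ref{kernel}) with exponent set $S$ and weight $\omega_a$.
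\begin{description}
\item[(i)] If $ap\ge1$, then $K$ is $C_0$-universal.
\item[(ii)] If $ap<1$, then $K$ is not characteristic.
\end{description}
\end{theorem}
\begin{proof}
(i) We first observe that a set $E\subseteq\bN$ is $a$-determining if
\begin{equation}\label{critical}
\sum_{n\in E,\ n\le R}\frac1n\ge\frac{\log R}{2a}-O(1).
\end{equation}
Indeed, let the moments of $\nu\in\cM_a$ vanish on $E$. For a continuous $\chi$ with compact support in $(0,\frac12)$, put $g(t):=\int\chi(t/x^a)d\nu(x)$. This function is continuous, $|g(t)|\le Ce^{-2t}$, and $\int_0^\infty t^{n/a-1}g(t)dt=0$ for $n\in E$. Lemma \ref{fuchs}, with the exponents $n/a-1$ for $n\in E$, $n>a$, gives $g=0$. As $\chi$ is arbitrary, $\nu=0$.

Now let $\nu\in\cM_a$ be a measure in several variables. Suppose that its moments vanish at points of a line parallel to the $j$-th axis whose $j$-th coordinates form a set satisfying (\ref{critical}). Multiply $\nu$ by the fixed powers of the other variables and take the $j$-th marginal. After a dilation this marginal belongs to $\cM_a$, so it is zero. Thus the moments vanish at all points of $\bZ_+^d$ on the line.

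Let $A$ be a piece of $S$ in $\bN^d$. Fix $\alpha_2,\dots,\alpha_d\in\bN$ with the parities of $A$. By Kolmogorov's theorem on random series, almost surely
$$
\sum\Bigl\{\frac1n:\ n\le R,\ (n,\alpha_2,\dots,\alpha_d)\in A\Bigr\}=\frac p2\log R+O(1).
$$
There are countably many such lines. Hence, almost surely, moments that vanish on $A$ vanish for all $\alpha_1\in\bZ_+$ and all $\alpha_2,\dots,\alpha_d\in\bN$ of the given parities. Since $a\ge1$, both the even and the odd numbers satisfy (\ref{critical}), and we can remove the restrictions on $\alpha_2,\dots,\alpha_d$ one at a time. So all the moments vanish. The Fourier transform of $\nu$ is real analytic, and therefore $\nu=0$. The other pieces are covered by the same argument with $p=1$. Proposition \ref{reduction}(ii) now gives (i).

(ii) Let $A$ be the piece of $S$ in which all coordinates are odd. Fix $v\in\bZ_+^d\setminus\{0\}$ and $\eta>0$, and let $\alpha$ have odd coordinates, with $R=|\alpha|$. The points of $\alpha+\bN v$ with odd coordinates are $\alpha+kv'$, $k\in\bN$, where $v'\in\{v,2v\}$ and $|v'|\ge2$. So $\Lambda_A(\alpha,v,\eta)$ has expectation at most $\frac p2\eta\log R$. It is a weighted sum of independent Bernoulli variables, and the squares of the weights add up to at most $1/R$. By Hoeffding's inequality, it exceeds its expectation by more than $1$ with probability at most $e^{-2R}$.

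These probabilities are summable over $\alpha$. We apply the Borel--Cantelli lemma for all $v$ and all rational $\eta$, and use the monotonicity of $\Lambda_A$ in $\eta$. This gives $\Delta(A)\le p/2$ almost surely. Thus $2a\Delta(A)<1$, and (ii) follows from Theorem \ref{free} and Proposition \ref{reduction}(i).
\end{proof}

For the Gaussian kernel $a=2$, so the critical probability is $1/2$ in every dimension. Below it, the failure already occurs among distributions with densities. Indeed, if $p<1/2$, take $a>2$ with $ap<1$. Lemma \ref{mellin} and the proof of Proposition \ref{reduction}(i) then produce a two-dimensional space of real densities on $\bR^d$, bounded by multiples of $\omega_a$, whose moments vanish on $S$. Dividing a suitable one by $\omega_2$ gives a multiple of the difference of two probability densities that the kernel does not distinguish. Adding a small multiple of one of them to the standard normal density gives a different probability density with the same moments of all orders $\alpha\in S$.

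\end{document}
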